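# A CONNECTEDNESS PROOF OF THE SUP-INF REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the continuous piecewise linear functions with finitely many pieces, on $\mathbb{R}^m$ or on a closed convex subset with non-empty interior, form the Riesz space generated by the affine functions. The proof includes the explicit formula for such a function in terms of its own components. It rests on a single application of the connectedness of convex sets, and it needs no reduction to one variable, no breakpoints, and no comparison of slopes.

## 1. INTRODUCTION

Suppose that we are handed affine functions $f_1,\ldots,f_p$ on $\mathbb{R}^m$ and a continuous function $f$ whose value at each point is the value of one of them. Then $f$ can be written as

$$f=\bigvee_{h=1}^{J}\ \bigwedge_{i\in E_h} f_i \qquad (\mathcal{S})$$

for suitable subsets $E_h$ of $\{1,\ldots,p\}$. Aliprantis, Harris, and Tourky (2004) build their theory of Riesz estimators on this fact. The result they single out as fundamental, their Theorem 4.15, identifies the piecewise linear functions with the Riesz space generated by the affine functions. Their Theorem 4.14 is its explicit form, in which the sets $E_h$ are read off from one arbitrary point in each cell of a hyperplane arrangement. Our purpose is to prove both theorems in full by a simpler argument. We do not revisit their statistical consistency results.

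The representation has a long history. Versions of it appear in Wilkinson (1963), Gorokhovik and Zorko (1994), Bartels, Kuntz, and Scholtes (1995), and Tarela and Martínez (1999). For convex domains it was proved by Ovchinnikov (2002), and Ovchinnikov (2008, Section 6) discusses the earlier statements. The difficulty lies in a two-point property:

- *For any points $a$ and $b$, some $f_i$ satisfies both $f_i(a)\ge f(a)$ and $f_i(b)\le f(b)$.*

Ovchinnikov (2000) obtains this property by induction on the number of hyperplanes separating two cells, and Ovchinnikov (2008) by induction along a shortest path in a graph of permutations.

The simplest earlier proof known to us is the chord argument, which Aliprantis, Harris, and Tourky (2004) credit to Ovchinnikov (2002) and his discussion of the referees' comments. It has three ingredients:

(a) On the segment from $a$ to $b$, the function $f$ has finitely many breakpoints.

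(b) Following the graph from piece to piece, one finds a piece that meets the chord and whose slope is at least that of the chord.

(c) On each cell, $f$ coincides with a single $f_i$.

In their paper, (a) comes from Corollaries 4.7 and 4.10, (b) is Lemma 3.6, and (c) is Lemma 4.11. One can shorten (a) and (c) to the observation that a connected set is not a finite union of two or more disjoint non-empty closed sets, as Ovchinnikov (2008, Section 4) does for (c). Step (b) then still has to be carried out.

We show that this same observation, applied to a different convex set, gives the two-point property directly. Steps (a) and (b) disappear, and (c) becomes an immediate consequence of $(\mathcal{S})$. The whole argument is the proof of Lemma 3.1. It does no arithmetic with the values of the functions, and it uses their affinity only to know that one set is connected. It therefore applies unchanged to continuous functions on a topological space, provided that the sets on which one group of the functions lies strictly below another are connected.

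The sets $E_h$ and the passage from the two-point property to $(\mathcal{S})$ are taken from Ovchinnikov's work. That passage is a finite form of the usual proof of the lattice Stone–Weierstrass theorem. A related use of connectedness occurs in the work of Lucas, Madden, Schaub, and Spivakovsky (2006, Section 2) on the Pierce–Birkhoff conjecture. They split into closed parts a connected set that contains two given points and on which certain differences of components keep their signs. The step that we have not seen elsewhere is the extremal choice in Lemma 3.1, which produces the right convex set.

## 2. RIESZ SPACES AND CONTINUOUS SELECTIONS

This section fixes the terminology. For a non-empty topological space $Q$, let $C(Q)$ be the vector space of continuous real functions on $Q$, with pointwise maximum $\vee$ and minimum $\wedge$. A **Riesz subspace** of $C(Q)$ is a vector subspace closed under these two operations. We write $[f<g]$ for $\{x\in Q\colon f(x)<g(x)\}$, and use $[f=g]$ and $[f\le g]$ in the same way.

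For $A\subseteq C(Q)$, let $A^{\wedge}$ and $A^{\vee}$ consist of the infima and the suprema, respectively, of the non-empty finite subsets of $A$. Put $A^{\wedge\vee}=(A^\wedge)^\vee$ and $A^{\vee\wedge}=(A^\vee)^\wedge$. When $Q\subseteq\mathbb{R}^m$, an **affine function** on $Q$ is one of the form $x\mapsto\alpha+v\cdot x$.

**Definition 2.1.** *Let $F=\{f_1,\ldots,f_p\}\subseteq C(Q)$. A function $f\in C(Q)$ is a **continuous selection** of $F$ if $f(x)\in\{f_1(x),\ldots,f_p(x)\}$ for every $x\in Q$. For such a function and a point $a\in Q$, we put*

$$E(a)=\{i\colon f_i(a)\ge f(a)\}\qquad\text{and}\qquad g_a=\bigwedge_{i\in E(a)}f_i\,.$$

Because $f(a)$ is one of the numbers $f_i(a)$, the set $E(a)$ is non-empty and $g_a(a)=f(a)$.

## 3. CONTINUOUS SELECTIONS OF AFFINE FUNCTIONS

We begin with the two-point property, written as an inequality between functions.

**Lemma 3.1.** *Let $f$ be a continuous selection of affine functions $f_1,\ldots,f_p$ on a convex set $Q\subseteq\mathbb{R}^m$. Then $g_a\le f$ on $Q$ for every $a\in Q$.*

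*Proof.* Write $g=g_a$, and for $x\in Q$ let $B(x)=\{j\colon f_j(x)<g(x)\}$. Suppose that $[f<g]$ is non-empty. Among its points choose $b$ so that $B(b)$ has as many elements as possible, and let

$$D=\{x\in Q\colon B(b)\subseteq B(x)\}=\bigcap_{j\in B(b)}\ \bigcap_{i\in E(a)}[f_j<f_i]\,.$$

The set $D$ is convex and contains $b$. It also contains $a$: an index $j\in B(b)$ cannot lie in $E(a)$, since $f_j(b)<g(b)$, and so $f_j(a)<f(a)=g(a)$. We claim that

$$D\cap[f<g]\;=\;D\cap\bigcup_{j\in B(b)}[f=f_j]\,. \qquad (\star)$$

The inclusion $\supseteq$ holds by the definition of $D$. Conversely, let $x\in D\cap[f<g]$ and pick $j$ with $f(x)=f_j(x)$. Then $j\in B(x)$, and $B(x)=B(b)$ by the choice of $b$. This proves $(\star)$.

The left side of $(\star)$ is open in $D$ and the right side is closed in $D$. This set contains $b$, but it does not contain $a$, because $f(a)=g(a)$. That contradicts the connectedness of $D$. ■

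The representation $(\mathcal{S})$ follows at once.

**Theorem 3.2.** *Let $F$ be a non-empty finite set of affine functions on a non-empty convex set $Q\subseteq\mathbb{R}^m$. Then the set of continuous selections of $F$ equals both $F^{\wedge\vee}$ and $F^{\vee\wedge}$.*

*Proof.* A maximum or minimum of finitely many continuous selections of $F$ is again one. Hence every member of $F^{\wedge\vee}$ or $F^{\vee\wedge}$ is a continuous selection.

Conversely, let $f$ be a continuous selection. Since $g_a\le f$ and $g_a(a)=f(a)$ for every $a$, the function $f$ is the pointwise maximum of the functions $g_a$. These belong to the finite set $F^\wedge$, so $f\in F^{\wedge\vee}$. The same conclusion for $-f$ and $-F$ gives $f\in F^{\vee\wedge}$. ■

## 4. PIECEWISE LINEAR FUNCTIONS

It remains to express Theorem 3.2 in the language of regions and cells used by Aliprantis, Harris, and Tourky (2004). Throughout this section $Q$ is a **solid domain**, that is, a closed convex subset of $\mathbb{R}^m$ with non-empty interior. The case $Q=\mathbb{R}^m$ is included. Interiors and closures are taken in $\mathbb{R}^m$, and $\mathbf{Aff}$ denotes the $(m+1)$-dimensional space of affine functions on $Q$. The next definition is theirs.

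**Definition 4.1.** *A function $f\colon Q\to\mathbb{R}$ is **piecewise linear** if there are distinct affine functions $f_1,\ldots,f_p$, its **components**, and non-empty sets $S_1,\ldots,S_p$, its **regions**, such that:*

1. *$S_i=\overline{\operatorname{Int}(S_i)}$ for each $i$.*
2. *The sets $\operatorname{Int}(S_i)$ are pairwise disjoint.*
3. *The union of the $S_i$ is $Q$.*
4. *$f=f_i$ on $S_i$ for each $i$.*

*We write $\mathbf{PL}$ for the set of these functions.*

The **cells** induced by distinct affine functions $f_1,\ldots,f_p$ are the non-empty sets of the form

$$K=\{x\in Q\colon f_{\sigma(1)}(x)<f_{\sigma(2)}(x)<\cdots<f_{\sigma(p)}(x)\},$$

where $\sigma$ is a permutation. Fixing $\sigma$ amounts to fixing the signs of all the differences $f_i-f_j$. These are therefore the usual cells of the arrangement of the hyperplanes $f_i=f_j$, intersected with $Q$.

Finitely many hyperplanes cannot cover a non-empty open set, and $\operatorname{Int}(Q)$ is dense in $Q$. Hence the union of the open sets $K\cap\operatorname{Int}(Q)$ is dense in $Q$.

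**Lemma 4.2.** *Let $f$ be a continuous selection of distinct affine functions $f_1,\ldots,f_p$ on $Q$, and let $K$ be one of their cells. Then $f$ coincides on $K$ with a single $f_k$, and $E(x)$ is the same for all $x\in K$.*

*Proof.* By Theorem 3.2, $f$ is a maximum of minima of the $f_i$. The order of the numbers $f_i(x)$ does not change on $K$. So each minimum, and then the maximum, is attained at an index independent of $x\in K$. Thus $f=f_k$ on $K$ for some $k$, and $E(x)=\{i\colon f_i(x)\ge f_k(x)\}$ is constant there. ■

The following equivalence is well known, and we include its proof to keep the paper self-contained.

**Lemma 4.3.** *Let $F$ be a finite set of affine functions. A function $f\colon Q\to\mathbb{R}$ is piecewise linear with components in $F$ if and only if it is a continuous selection of $F$.*

*Proof.* A piecewise linear function is continuous on each member of a finite closed cover of $Q$. It is therefore continuous, and it is a selection of any finite set containing its components.

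Conversely, let $f$ be a continuous selection of $F=\{f_1,\ldots,f_p\}$, listed without repetition. Put $O_i=\operatorname{Int}[f=f_i]$ and $S_i=\overline{O_i}$, and discard the indices for which $O_i$ is empty. Since $[f=f_i]$ is closed, we have $O_i\subseteq S_i\subseteq[f=f_i]$, and hence $\operatorname{Int}(S_i)=O_i$. This gives properties (1) and (4). Distinct affine functions cannot agree on a non-empty open set, which gives (2). By Lemma 4.2, each set $K\cap\operatorname{Int}(Q)$ lies in some $O_i$. So the union of the $O_i$ is dense in $Q$, which gives (3). ■

We come to the two main results, Theorems 4.14 and 4.15 of Aliprantis, Harris, and Tourky (2004).

**Theorem 4.4.** *Let $f$ be a piecewise linear function on a solid domain $Q$, with components $f_1,\ldots,f_p$, and let $K_1,\ldots,K_J$ be the cells they induce. Choose any points $x_h\in K_h$ and put $E_h=\{i\colon f_i(x_h)\ge f(x_h)\}$.*

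1. *Each $E_h$ is non-empty, and*
$$f=\bigvee_{h=1}^{J}\ \bigwedge_{i\in E_h}f_i\,.$$
2. *If $J^*\subseteq\{1,\ldots,J\}$ is such that every $E_h$ contains some $E_j$ with $j\in J^*$, then*
$$f=\bigvee_{j\in J^*}\ \bigwedge_{i\in E_j}f_i\,.$$

*Proof.* (1) By Lemma 4.3, $f$ is a continuous selection of its components. So $E_h=E(x_h)$ is non-empty, and the right side of the formula is the continuous function $G=\bigvee_h g_{x_h}$. Lemma 3.1 gives $G\le f$. For $x\in K_h$, Lemma 4.2 gives $g_{x_h}(x)=g_x(x)=f(x)$. Thus $G=f$ on the union of the cells. This union is dense, so $G=f$ on $Q$.

(2) If $E_j\subseteq E_h$, then $g_{x_h}\le g_{x_j}$. Removing the terms with $h\notin J^*$ therefore leaves $G$ unchanged. ■

**Theorem 4.5.** *On any solid domain $Q$, and in particular on $\mathbb{R}^m$, we have*

$$\mathbf{PL}=\mathbf{Aff}^{\wedge\vee}=\mathbf{Aff}^{\vee\wedge},$$

*and this set is the smallest Riesz subspace of $C(Q)$ containing $\mathbf{Aff}$. Moreover, for a non-empty finite set $F\subseteq\mathbf{Aff}$, the piecewise linear functions with components in $F$ are exactly the members of $F^{\wedge\vee}=F^{\vee\wedge}$.*

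*Proof.* The last assertion is Lemma 4.3 combined with Theorem 3.2. Taking the union over all $F$ gives the displayed equalities.

Let $f$ and $g$ be continuous selections of finite sets $F,F'\subseteq\mathbf{Aff}$, and let $\alpha,\beta\in\mathbb{R}$. Then $\alpha f+\beta g$ is a continuous selection of the finite set $\alpha F+\beta F'$, while $f\vee g$ and $f\wedge g$ are continuous selections of $F\cup F'$. By Lemma 4.3, $\mathbf{PL}$ is a Riesz subspace containing $\mathbf{Aff}$. Every such subspace contains $\mathbf{Aff}^{\wedge\vee}=\mathbf{PL}$. ■

A **Riesz estimator** based on a random vector $\mathbf{X}=(X_1,\ldots,X_m)$ is a finite supremum of finite infima of random variables of the form $r^0+r^1X_1+\cdots+r^mX_m$. We also recover Theorem 5.4 of Aliprantis, Harris, and Tourky (2004).

**Corollary 4.6.** *The Riesz estimators based on $\mathbf{X}$ are, up to almost sure equality, the random variables $f\circ\mathbf{X}$ with $f$ piecewise linear on $\mathbb{R}^m$.*

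*Proof.* Composition with $\mathbf{X}$ commutes with finite maxima and minima. The Riesz estimators are thus the variables $f\circ\mathbf{X}$ with $f\in\mathbf{Aff}^{\wedge\vee}$, and Theorem 4.5 applies. ■

## 5. NON-AFFINE COMPONENTS

Nothing above depends on this last section, which records how little the proof of Lemma 3.1 uses.

**Theorem 5.1.** *Let $Q$ be a non-empty topological space and let $F=\{f_1,\ldots,f_p\}\subseteq C(Q)$. Assume that for all disjoint non-empty sets $B,E\subseteq\{1,\ldots,p\}$ the set*

$$\Big[\bigvee_{j\in B}f_j<\bigwedge_{i\in E}f_i\Big]$$

*is connected or empty. Then the set of continuous selections of $F$ equals both $F^{\wedge\vee}$ and $F^{\vee\wedge}$. When $p=2$, the assumption is also necessary for this conclusion.*

*Proof.* In Section 3, convexity and affinity served only to show that $D$ is connected. The set $D$ has the displayed form with $B=B(b)$ and $E=E(a)$. These two index sets are disjoint and non-empty, since $B(b)$ contains every $j$ with $f_j(b)=f(b)$. The assumption also passes from $F$ to $-F$, with $B$ and $E$ interchanged. So the proofs of Lemma 3.1 and Theorem 3.2 apply as written.

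Now let $p=2$ and suppose that the assumption fails. After relabeling, $[f_1<f_2]$ is the union of disjoint non-empty open sets $V$ and $W$. Define $f=f_1$ on $V$ and $f=f_2$ elsewhere. Then $f=f_1$ on the closed set $[f_1\le f_2]\setminus W$, and $f=f_2$ on the closed set $Q\setminus V$. These two sets cover $Q$, so $f$ is a continuous selection. It differs from $f_1$ and $f_1\wedge f_2$ on $W$, and from $f_2$ and $f_1\vee f_2$ on $V$. Hence $f\notin F^{\wedge\vee}$. ■

**Example 5.2.** Ovchinnikov (2000) reports an example due to Sturmfels. The function on $\mathbb{R}$ equal to $0$ for $x\le 0$ and to $x^2$ for $x>0$ cannot be obtained from $0$ and $x^2$ by lattice operations. Theorem 5.1 locates the obstruction: the set $[0<x^2]=\mathbb{R}\setminus\{0\}$ is disconnected. ■
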